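# Hamiltonian Learning from the Spectrum Alone for Hybrid Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d$ energy levels of a spin system cannot fix its $d^2$ matrix elements. We prove that coupling the spins to one bosonic mode changes this. For almost every generalized Dicke model, the levels determine the mode frequency, the spin Hamiltonian and the coupling operator, up to four evident symmetries. This holds in every dimension, and also for almost every $k$-local model with $k\ge2$ on any number of qubits. Under explicit nondegeneracy conditions, the only other possible ambiguity is a shift of the polaron energies by whole quanta. We show that this ambiguity does occur, already for two qubits. Generically, finitely many levels determine the model with Lipschitz stability, so a coarse estimate can be refined at the Heisenberg rate with no control during the evolution.

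---

***Introduction.***— Spins coupled to an oscillator describe atoms in a cavity, qubits attached to a resonator, and molecules with an active vibration. Their energy levels are among their most accessible properties, since a line position does not depend on how well the initial state or the detector is calibrated.

Hamiltonian learning usually requires much more than line positions. Error $\epsilon$ in total evolution time $\mathcal O(\epsilon^{-1})$ has been achieved for qubits [1] and bosons [2] by interleaving the evolution with gates. Zhang, Lin, Narang and Luo extended this to spin-boson Hamiltonians, with a generalized Dicke model as their first example [3]. Without control, this rate is unattainable for large classes of spin Hamiltonians [4,5]. This raises a question about the models of Ref. [3]: how much of a hybrid Hamiltonian is already contained in its spectrum?

The closest earlier result is due to Boutet de Monvel and Zielinski [6]. They found an oscillating term in the high levels of the two-level Rabi model, from which its three parameters can be recovered. Other inverse results for oscillators use semiclassical spectra as $\hbar\to0$ [7,8]. For spins alone, Cotler, Penington and Ranard studied uniqueness within the class of local Hamiltonians [9]. We know of no uniqueness theorem for general noncommuting spin and coupling matrices. A new difficulty appears beyond two levels: products of matrix elements around loops carry phases that no change of basis removes.

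In this paper, we recover all of these matrix elements from a single spectrum. We identify the one discrete ambiguity that can remain, and realize it by a supersymmetric construction.

***Hybrid Hamiltonian learning from the spectrum.***— We consider the single-mode Hamiltonians of Ref. [3],

$$H=\omega N+A+B(b+b^\dagger),\qquad N=b^\dagger b,\tag{1}$$

where $\omega>0$ and $A,B$ are Hermitian $d\times d$ matrices. The dimension $d\ge2$ is fixed. Two models are *isospectral* if their levels $E_0\le E_1\le\cdots$ agree with multiplicity.

Four operations preserve the levels:

- a unitary change of spin basis;
- complex conjugation of $A$ and $B$;
- the reflection $B\to-B$;
- the displacement $b\to b+c$ with $c$ real, which sends $(A,B)$ to $(A+2cB+\omega c^2,\,B+\omega c)$.

Models related by these operations are *equivalent*, and $[H]$ denotes the class of $H$.

Choose an orthonormal basis with $B|j\rangle=\beta_j|j\rangle$, such that $A_{jk}=0$ whenever $j\ne k$ and $\beta_j=\beta_k$. The *polaron energies* are $\nu_j=A_{jj}-\beta_j^2/\omega$. Their multiset is invariant under equivalence. We call $H$ *nondegenerate* if:

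- **(N1)** $\sum_jc_j\beta_j\neq0$ for every nonzero $c\in\mathbb Z^d$ with $\sum_jc_j=0$ and $\sum_j|c_j|\le8$.
- **(N2)** $A_{jk}\ne0$ for $j\ne k$.
- **(N3)** $\nu_j-\nu_k\notin\omega\mathbb Z$ for $j\ne k$.

**Theorem 1.** *Let $H$ be nondegenerate, and let $H'$ be any model of the form (1) that is isospectral to $H$.*

1. *$H'$ is equivalent to $H+\omega\sum_jz_j|j\rangle\langle j|$, where the $z_j$ are integers of equal parity satisfying*
$$\sum_jz_j=0,\qquad\sum_j(\nu_j+\omega z_j)^2=\sum_j\nu_j^2.\tag{2}$$
*In particular, only finitely many classes share the spectrum of $H$.*
2. *If $\max_{j,k}|\nu_j-\nu_k|<\omega$, then $H'$ is equivalent to $H$.*
3. *This threshold is sharp. For every even $d\ge4$ and every $\eta>0$, there are inequivalent, isospectral, nondegenerate models with $\max_{j,k}|\nu_j-\nu_k|<(1+\eta)\omega$.*

Next, let $L$ be a real linear space of Hermitian matrices containing a pair $A,B$ that satisfies (N1) and (N2). Examples are all Hermitian matrices, all real symmetric matrices, and all $k$-local operators on any number of qubits for $k\ge2$ (Sec. S4). Let $\mathcal F=(0,\infty)\times L\times L$ be the corresponding family of models, with Lebesgue measure and Euclidean distance.

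**Theorem 2.** *For almost every $H\in\mathcal F$:*

1. *Every model of the form (1) that is isospectral to $H$, whether or not it lies in $\mathcal F$, is equivalent to $H$.*
2. *For each compact $\mathcal K\subset\mathcal F$ there are $K,C<\infty$ such that all $H'\in\mathcal K$ satisfy*
$$\operatorname{dist}(H',[H])\le C\max_{\alpha\le K}|E_\alpha(H')-E_\alpha(H)|.$$
3. *If $L$ contains the identity, an unknown model in a fixed neighborhood of $H$ in $\mathcal F$ can be learned, up to equivalence and an additive constant, with root-mean-square error $\epsilon$. This takes total evolution time $\mathcal O(\epsilon^{-1})$ and $\mathcal O(\log^2\epsilon^{-1})$ measurements, with no control during the evolution.*

To prove Theorem 1, we sort the high levels into $d$ ladders. Along each ladder, the deviation from equal spacing oscillates as a function of $\sqrt E$. Its terms of order $E^{-1/2}$ give $B$ and the moduli $|A_{jk}|$. Selected frequencies at orders $E^{-3/4}$ and $E^{-1}$ give the loop phases, and the partition function gives Eq. (2). The oscillations are a quantized form of the Stückelberg interference used in amplitude spectroscopy [10], with the level index in place of the drive strength. The two lemmas below, Eq. (10) and Theorem 2 are proved in the Supplementary Material.

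***Learning the frequency and the ladders.***— Let $D(w)=e^{wb^\dagger-\bar wb}$. As in Refs. [6,11], we work in the displaced basis. Conjugation by $\sum_j|j\rangle\langle j|D(\beta_j/\omega)$ turns $H$ into $\omega N$ plus a bounded operator. Hence $E_\alpha/\alpha\to\omega/d$, and the spectrum determines $\omega$.

We rescale to $\omega=1$. The transformed Hamiltonian is $H_0+V$, where

$$H_0=N+\sum_j\nu_j|j\rangle\langle j|,\qquad V=\sum_{j\ne k}A_{jk}|j\rangle\langle k|\,D(\beta_j-\beta_k).\tag{3}$$

By our choice of basis, every displacement occurring in $V$ is nonzero. Although $V$ need not be small, its perturbation series converges at high energy.

**Lemma 1.** *Consider any model (3) and any sufficiently small $\eta>0$. All sufficiently high levels lie within $\eta$ of $\bigcup_j(\nu_j+\mathbb Z)$, and the number near a large point $x$ of this set is $\#\{j:x\in\nu_j+\mathbb Z\}$.*

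*If (N3) holds, write the level near $x=n+\nu_j$ as $x+\mu_j(x)$. Then, for $p=2,3,4$,*
$$\mu_j(x)=e_2+\dots+e_p+o(n^{-p/4}),\tag{4}$$
*where*
$$e_2=-\langle VSV\rangle,\qquad e_3=\langle VSVSV\rangle,\qquad e_4=-\langle VSVSVSV\rangle+\langle VSV\rangle\langle VS^2V\rangle.$$
*Expectations are taken in $|j,n\rangle$. The operator $S$ is zero on this vector and equals $(H_0-x)^{-1}$ on its orthogonal complement.*

Thus the spectrum determines the multiset of the $\nu_j$ modulo 1. For $H,H'$ as in Theorem 1, it follows that $H'$ also satisfies (N3). We label its basis so that $\nu'_j=\nu_j+z_j$ with $z_j\in\mathbb Z$. The functions $\mu_j$ are then the same for both models.

***Learning spin-boson couplings and spin coefficients.***— Fix $\chi\in C_c^\infty(1,2)$ with $\int\chi=1$. For a function $f$ on $\nu_j+\mathbb Z$, we extract the frequency $\Omega$ at order $p$ by

$$\mathcal M_p[f](\Omega)=\lim_{R\to\infty}\frac1R\sum_{x}\chi(x/R)\,r^{p/2}e^{-i\Omega r}f(x),\qquad r=4\sqrt x.\tag{5}$$

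This average annihilates the remainder in Eq. (4).

Expanding $V$ writes each expectation in Lemma 1 as a sum over closed walks $j=j_0,j_1,\dots,j_p=j$. A walk has steps $\delta_q=\beta_{j_{q-1}}-\beta_{j_q}\ne0$. It contributes $A_{j_0j_1}\cdots A_{j_{p-1}j_p}$ times

$$I(x)=\langle n|D(\delta_1)f_1(N-n)D(\delta_2)\cdots f_{p-1}(N-n)D(\delta_p)|n\rangle.$$

Each energy denominator has the form $f_q(m)=\frac1{2\pi}\int_0^{2\pi}g_q(\theta)e^{im\theta}d\theta$ for $m\in\mathbb Z$, with $g_q\in C^\infty[0,2\pi]$:

- For $(m+y)^{-1}$ with $y=\nu_{j_q}-\nu_j\notin\mathbb Z$, take $g=\pi e^{iy(\theta-\pi)}/\sin\pi y$.
- For $(m+y)^{-2}$, take minus the $y$-derivative of this function.
- For $1/m$ with value zero at $m=0$, take $g=i(\theta-\pi)$.

For a sign pattern $\sigma\in\{\pm1\}^p$, put $\Omega_\sigma=\frac12\sum_q\sigma_q\delta_q$. Since the walk is closed, this is the sum of the steps with $\sigma_q=+1$.

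**Lemma 2.** *(a) If $\Omega\ne\Omega_\sigma$ for every $\sigma$, then $\mathcal M_{p'}[I](\Omega)=0$ for every $p'$. The same holds for a product of two functions $I$, with $\sigma$ ranging over patterns on the concatenated walk.*

*(b) If $\Omega=\Omega_\sigma$ for exactly one $\sigma$, and this pattern alternates, then*
$$\mathcal M_p[I](\Omega)=\prod_{q=1}^{p-1}g_q(\pi)\prod_{q=1}^p(i\pi\sigma_q\delta_q)^{-1/2},\tag{6}$$
*with principal square roots.*

Part (a) lets us isolate a small term without computing the larger terms that precede it.

*(i) The coupling operator and the moduli.* For every model satisfying (N3) and every $\Omega>0$, the two lemmas give

$$\mathcal M_2[\mu_j](\Omega)=\frac i\Omega\sum_{k:\,|\beta_j-\beta_k|=\Omega}\frac{|A_{jk}|^2}{\sin\pi(\nu_k-\nu_j)}.\tag{7}$$

Let $\Sigma_j$ be the set of $\Omega>0$ where this is nonzero. By (N1), the gaps $|\beta_j-\beta_k|$ of $H$ are positive and distinct for distinct unordered pairs. By (N2), $\Sigma_j$ therefore has $d-1$ elements, and $\Sigma_j\cap\Sigma_k=\{|\beta_j-\beta_k|\}$.

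Equation (7) for $H'$ shows that $\Sigma_j\subset\{|\beta'_j-\beta'_k|:k\ne j\}$. The right side has at most $d-1$ elements, so the two sets coincide. Hence $|\beta'_j-\beta'_k|$ lies in $\Sigma_j\cap\Sigma_k$ and equals $|\beta_j-\beta_k|$.

It follows that $\beta'_j=\pm\beta_j+c$, with one common sign. After an equivalence we may assume $B'=B$. Comparing Eq. (7) for the two models now gives $(-1)^{z_k-z_j}|A'_{jk}|^2=|A_{jk}|^2$. Thus $|A'_{jk}|=|A_{jk}|$ for $j\ne k$, and the $z_j$ have equal parity.

*(ii) The loop phases.* Every frequency $\Omega_\sigma$ of a closed walk of length at most four has the form $\sum_lc_l\beta_l$, with integer coefficients, $\sum_lc_l=0$ and $\sum_l|c_l|\le4$. By (N1), two such frequencies agree only if their coefficient vectors agree.

Take distinct $j,k,l$. The frequency $\beta_l-\beta_k$ does not occur in a walk of length two based at $j$. At length three it occurs only for $j\to k\to l\to j$ with pattern $(+,-,+)$, and for the reversed walk with pattern $(-,+,-)$. The factors in Eq. (6) are the same for these two walks. Therefore

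$$\mathcal M_3[\mu_j](\beta_l-\beta_k)=2\kappa_{jkl}\operatorname{Re}(A_{jk}A_{kl}A_{lj}),\tag{8}$$

where $\kappa_{jkl}\ne0$ is the value of Eq. (6).

Now take distinct $j,k,l,m$. A frequency involving four distinct indices must be the sum of two opposite steps of a walk of length four. Hence $\beta_j-\beta_k+\beta_l-\beta_m$ occurs only for $j\to k\to l\to m\to j$ and its reverse, both with pattern $(+,-,+,-)$. The product term in $e_4$ involves at most three indices and does not contribute. Again the two walks have the same factors in Eq. (6), so

$$\mathcal M_4[\mu_j](\beta_j-\beta_k+\beta_l-\beta_m)=-2\kappa_{jklm}\operatorname{Re}(A_{jk}A_{kl}A_{lm}A_{mj}),\tag{9}$$

with $\kappa_{jklm}\ne0$. The constants $\kappa$ depend only on $B$ and on the differences of the polaron energies modulo 2. They agree for $H$ and $H'$ by (i). So the real parts in Eqs. (8) and (9) agree as well.

These real parts suffice. Rephase the two bases so that $A_{1k}=A'_{1k}>0$ for $k>1$. The triangles through vertex 1 show that each off-diagonal $A'_{kl}$ equals $A_{kl}$ or $\overline{A_{kl}}$. Call an edge with nonreal $A_{kl}$ *kept* or *flipped* accordingly.

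No quadrilateral can consist of one kept edge, one flipped edge and two real edges. Indeed, that would give $\operatorname{Re}(uv)=\operatorname{Re}(u\bar v)$ with both $u$ and $v$ nonreal. Suppose that both kinds of edge occur.

- If a kept edge $kl$ meets a flipped edge $lm$, then $1klm$ is such a quadrilateral.
- If a kept edge $jk$ and a flipped edge $lm$ are disjoint, then $kl$ and $mj$ meet both. They are real by the first case, so $jklm$ is such a quadrilateral.

Thus all nonreal edges are kept, or all are flipped. After a complex conjugation if necessary, $A'-A=\sum_jz_j|j\rangle\langle j|$.

*(iii) The diagonal entries.* As $t\downarrow0$,

$$(1-e^{-t})\operatorname{Tr}e^{-tH}=d-t\sum_j\nu_j+\frac{t^2}2\Big(\sum_j\nu_j^2+\sum_{j\ne k}|A_{jk}|^2\Big)+\mathcal O(t^3).\tag{10}$$

Together with (i), this gives Eq. (2). That equation implies $\|z\|_2\le2\|\nu\|_2$, which completes the proof of Theorem 1(1).

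Under the hypothesis of part 2, choose $c$ with $|\nu_j-c|<1/2$ for all $j$. For $z\ne0$, Eq. (2) would give
$$\sum_jz_j^2=-2\sum_jz_j(\nu_j-c)<\sum_j|z_j|,$$
which is impossible for integers. This proves Theorem 1(2).

***Isospectral examples.***— We use supersymmetric factorization [12], which has been applied to other Rabi-type models in Refs. [13,14]. Split $\mathbb C^d$ into two halves of equal dimension, with projectors $P_\pm$. Let $B=B_1\oplus B_2$ be diagonal and satisfy (N1). For a real square matrix $W$, set

$$\Gamma=\begin{pmatrix}B_1&W\\W^{T}&-B_2\end{pmatrix},\qquad Q=P_+b-P_-b^\dagger+\Gamma.$$

Since $P_+\Gamma-\Gamma P_-=B$, multiplication gives $Q^\dagger Q=H_-$ and $QQ^\dagger=H_+$, where

$$H_\pm=N+\Gamma^2+P_\pm+B(b+b^\dagger).\tag{11}$$

The nonzero levels of $H_\pm$ agree with multiplicity. To compare the zero levels, regard $Q$ as a map from the domain of $N^{1/2}$ to the Hilbert space. It is a compact perturbation of $P_+b-P_-b^\dagger$, whose Fredholm index is $d/2-d/2=0$. Hence $\dim\ker Q=\dim\ker Q^\dagger$, and $H_\pm$ are exactly isospectral.

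The matrix $\Gamma^2-B^2$ has diagonal blocks $WW^T$ and $W^TW$, and upper off-diagonal block $B_1W-WB_2$. If $W$ has positive entries, (N2) holds. The polaron energies are $\nu_j^\pm=\rho_j+(P_\pm)_{jj}$, where the $\rho_j$ are the squared norms of the rows and columns of $W$.

For $d\ge4$, a small generic positive $W$ makes the $\rho_j$ distinct and smaller than $\min(\eta,1)$. Then (N3) holds, and the polaron energies have spread below $1+\eta$. The number $\rho_1$ is a polaron energy of $H_-$ but not of $H_+$, so the models are inequivalent. This proves Theorem 1(3).

For a two-qubit example, take

$$B=g\operatorname{diag}(-38,-34,-14,86),\quad g\ne0,\qquad W=\frac1{10}\begin{pmatrix}1&2\\3&4\end{pmatrix}.$$

Here $\beta_j=g(5^{j-1}-39)$. Condition (N1) follows from divisibility by 5, since its vectors satisfy $|c_j|\le4$. The two lists of polaron energies are $(0.05,0.25,1.1,1.2)$ and $(1.05,1.25,0.1,0.2)$.

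This pair also occurs in the three-qubit benchmark family of Ref. [3], when its coefficients are unrestricted. That family is spanned by the nine operators $X_aX_{a'}$, $Y_aY_{a'}$, $Z_aZ_{a'}$. In terms of
$$\bar Z_1=Z_1Z_2,\quad\bar X_1=X_2X_3,\quad\bar Z_2=Z_2Z_3,\quad\bar X_2=X_1X_2,$$
they are, up to signs, the nine real symmetric traceless Pauli strings on two logical qubits. A third logical qubit is idle. Subtracting the same constant from $H_+$ and $H_-$ makes both spin Hamiltonians traceless and places both models in the family.

***Discussion.***— One bosonic mode generically encodes the whole spin problem in the energy levels. The adiabatic potential surfaces do not: $\det(y-A-xB)$ has only $d(d+3)/2$ free coefficients, while pairs $(A,B)$ modulo unitaries have $d^2+1$ parameters, a larger number for $d\ge3$. Theorem 2(3) is consistent with the lower bounds of Refs. [4,5], because it does not learn the orientation of the spin frame.

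Our stability constants are not explicit, and we claim no efficiency in the number of qubits. The learning protocol needs a coarse prior estimate and joint spin-boson preparations and measurements. Several bosonic modes remain open. So does the one-body coupling $B=\sum_a\lambda_aZ_a$, which violates (N1) for two or more qubits. It would also be interesting to know whether every nondegenerate isospectral pair is related by a differential intertwiner like $Q$.

---

# Supplementary Material

## S1. Convergence of perturbation theory at high energy

We prove Lemma 1. In the Bargmann representation, $|n\rangle=\zeta^n/\sqrt{n!}$ and $D(w)f(\zeta)=e^{-|w|^2/2+w\zeta}f(\zeta-\bar w)$. Cauchy's formula on the circle $\zeta=\sqrt n\,e^{i\varphi}$ gives, for $n>|w|^2$,

$$\langle m|D(w)|n\rangle=\frac{c_{mn}}{2\pi}\int_0^{2\pi}e^{i(n-m)\varphi+2i\sqrt n\operatorname{Im}u}\,a(u,n^{-1/2})\,d\varphi.\tag{S1}$$

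Here $u=we^{i\varphi}$, $c_{mn}=\sqrt{m!/n!}\;n^{(n-m)/2}$, and

$$a(u,h)=\exp\Big(-\tfrac12|u|^2+h^{-2}\big[\log(1-h\bar u)+h\bar u\big]\Big).$$

The function $a$ is smooth for $|hu|<1$, including at $h=0$, where it equals $\exp(-\frac12|u|^2-\frac12\bar u^2)$.

Fix a real $\delta\neq0$. Let $P$ project onto the Fock states with index within $|\delta|\sqrt n/4$ of $n$. For two such indices $m,m'$, the factor $c_{mm'}$ is bounded, because it is a product of $\mathcal O(\sqrt n)$ factors $1+\mathcal O(n^{-1/2})$.

The phase in Eq. (S1) for $\langle m|D(\delta)|m'\rangle$ is $\sqrt{m'}\,\phi$, where $\phi=2\delta\sin\varphi+v\varphi$ and $|v|\le|\delta|$ for large $n$.

- Where $|\cos\varphi|\ge3/4$, we have $|\phi'|\ge|\delta|/2$. Integration by parts gives $\mathcal O(n^{-1/2})$.
- Elsewhere $|\phi''|\ge|\delta|$. Van der Corput's second-derivative estimate [15] gives $\mathcal O(n^{-1/4})$.

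Thus all entries of $PD(\delta)P$ are $\mathcal O(n^{-1/4})$.

Put $\Lambda=(1+|N-n|)^{-1/2}$. Since $\operatorname{Tr}(P\Lambda^2)=\mathcal O(\log n)$, the Hilbert–Schmidt norm of $\Lambda PD(\delta)P\Lambda$ is $\mathcal O(n^{-1/4}\log n)$. Also $\|\Lambda(1-P)\|=\mathcal O(n^{-1/4})$. Summing over the terms of $V$ gives

$$\|\Lambda V\Lambda\|=\mathcal O(\gamma_n),\qquad\gamma_n=n^{-1/4}\log n.$$

Let $\eta$ be less than half the least distance between distinct points of $\bigcup_j(\nu_j+\mathbb Z)$. Suppose that $\zeta$ stays within a fixed distance of $n$, and at distance at least $\eta$ from the spectrum of $H_0$. Then $(H_0-\zeta)^{-1}=\Lambda G\Lambda$, with $G$ bounded uniformly in $n$.

The operators $V(H_0-\zeta)^{-1}$ and $\Lambda V\Lambda G$ have the same spectral radius, which is at most $C\gamma_n$. So $\zeta$ lies in the resolvent set of $H_0+sV$ for all complex $|s|<(C\gamma_n)^{-1}$. For large $n$ this disc contains $s=1$. The Riesz projection of each circle $|\zeta-x|=\eta$ has constant rank on the disc, which proves the first assertion of Lemma 1.

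Under (N3), this rank is one. The enclosed eigenvalue is holomorphic in $s$ and stays within $\eta$ of $x$. By Cauchy's estimate, its $p$th Taylor coefficient is at most $\eta(C\gamma_n)^p$ in modulus. At $s=1$, the remainder after order $p$ is therefore $\mathcal O(\gamma_n^{p+1})=o(n^{-p/4})$. The coefficients are given by the Rayleigh–Schrödinger formulas [16], which take the stated form because $\langle V\rangle=0$. ∎

## S2. Extraction of individual frequencies

We prove Lemma 2. Insert the integral representations of the $f_q$ into $I$, and use

$$e^{i\theta N}D(w)e^{-i\theta N}=D(we^{i\theta}),\qquad D(w)D(w')=e^{i\operatorname{Im}(w\bar w')}D(w+w').$$

Then apply Eq. (S1) with $m=n$. With $\varphi_q=\varphi+\theta_1+\dots+\theta_{q-1}$, this gives the exact formula

$$I(x)=\frac1{(2\pi)^p}\int_Me^{ir\Phi}F\,d\varphi\,d\theta,\qquad\Phi=\frac12\sum_q\delta_q\sin\varphi_q,\tag{S2}$$

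where $M=(\mathbb R/2\pi\mathbb Z)\times[0,2\pi]^{p-1}$ and

$$F=e^{i(4\sqrt n-r)\Phi}\;e^{i\sum_{q<q'}\delta_q\delta_{q'}\sin(\varphi_q-\varphi_{q'})}\;a\Big(\sum_q\delta_qe^{i\varphi_q},n^{-1/2}\Big)\prod_qg_q(\theta_q).$$

Since $n=r^2/16-\nu_j$, both $n^{-1/2}$ and $4\sqrt n-r$ are smooth functions of $1/r$ that vanish at zero. Hence $F$ is jointly smooth in the angles and in $1/r$, up to $1/r=0$.

*Critical values.* On a face of $M$, some of the $\theta_q$ equal $0$ or $2\pi$. The angles $\varphi_q$ then merge into consecutive blocks, with one free angle per block. At a critical point of $\Phi$ restricted to the face, each block has either $\sum\delta_q=0$ or $\sin\varphi_q=\pm1$. Every critical value is therefore an $\Omega_\sigma$ with $\sigma$ constant on blocks. This also applies to $M$ itself. On a proper face, such a pattern cannot alternate.

Choose a smooth cutoff $\psi$ that equals 1 near $\Omega$ and whose support contains no $\Omega_\sigma$ different from $\Omega$. Split Eq. (S2) using $\psi(\Phi)$ and $1-\psi(\Phi)$.

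*The part away from $\Omega$.* Here $|\Phi-\Omega|\ge c>0$. Perform the sum in Eq. (5) inside the integral, and apply Poisson summation with $x=Ry$. The term with index $k\in\mathbb Z$ has phase
$$4(\Phi-\Omega)\sqrt{Ry}-2\pi kRy,\qquad1<y<2.$$
For large $R$, its derivative is at least $c'(\sqrt R+|k|R)$ in modulus, and its higher derivatives are $\mathcal O(\sqrt R)$. The amplitude is compactly supported, with all derivatives $\mathcal O(R^{p'/4})$. Repeated integration by parts makes the sum $\mathcal O(R^{-\infty})$, uniformly on $M$. This part contributes nothing to any $\mathcal M_{p'}$.

*The part near $\Omega$.* In case (a), no face has a critical point in the support of $\psi(\Phi)$. On a face, integrate by parts along $\nabla\Phi/|\nabla\Phi|^2$, with the gradient taken in that face. This produces $r^{-1}$ times integrals of the same kind over the face and its boundary faces. The smallest faces are circles and have no boundary. Iteration gives $\mathcal O(r^{-\infty})$, which proves (a). For a product of two functions $I$, apply the same argument on the product of their domains.

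In case (b), the support contains exactly one critical point. It is the interior point with $\sin\varphi_q=\sigma_q$ and all $\theta_q=\pi$. Away from it, the preceding argument applies. At this point $u=\sum_q\delta_qe^{i\varphi_q}$ is purely imaginary, so $a(u,0)=1$, and all $\sin(\varphi_q-\varphi_{q'})$ vanish. Thus $F\to\prod_qg_q(\pi)$ there.

In the coordinates $\varphi_q$, which have unit Jacobian, the Hessian of $\Phi$ is $\operatorname{diag}(-\sigma_q\delta_q/2)$. Stationary phase [15] gives
$$e^{ir\Omega}\,r^{-p/2}\Big[\prod_qg_q(\pi)\prod_q(i\pi\sigma_q\delta_q)^{-1/2}+\mathcal O(r^{-1})\Big].$$
Averaging proves Eq. (6). ∎

## S3. Derivation of Eq. (10)

Write $H_0+V=N+Y$, with $Y$ bounded. In the Dyson series for $\operatorname{Tr}e^{-t(N+Y)}$, Hölder's inequality bounds the $p$th term by $(t\|Y\|)^p\operatorname{Tr}e^{-tN}/p!$. After multiplication by $1-e^{-t}$, the terms with $p\ge3$ sum to $\mathcal O(t^3)$, and those with $p=0,1$ give $d-t\sum_j\nu_j$.

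The term with $p=2$ is $\frac t2\int_0^t\operatorname{Tr}(e^{-(t-s)N}Ye^{-sN}Y)\,ds$. For one oscillator, the thermal characteristic function gives

$$(1-e^{-t})\operatorname{Tr}\big[e^{-(t-s)N}D(\delta)e^{-sN}D(-\delta)\big]=\exp\Big[-\delta^2\,\frac{(1-e^{-s})(1-e^{s-t})}{1-e^{-t}}\Big].$$

This equals $1+\mathcal O(t)$, uniformly for $0\le s\le t$. Summing over the spin indices proves Eq. (10). ∎

## S4. Nondegeneracy of generic models

*Proof of Theorem 2(1).* Let $\mathcal G\subset\mathcal F$ consist of the nondegenerate models for which Eq. (2) forces $z=0$. It is open, because only finitely many $z$ can solve Eq. (2) near a given model. By Theorem 1, it suffices to show that $\mathcal G$ has full measure.

Put $\Pi_j=\prod_{l\ne j}(B-\beta_l)$. Conditions (N1) and (N2) hold exactly when
$$\prod_c\Big(\sum_jc_j\beta_j\Big)\prod_{j\ne k}\operatorname{tr}(\Pi_jA\Pi_kA)\ne0,$$
where $c$ runs over the vectors in (N1). This expression is symmetric in the $\beta_j$, so it is a polynomial in the entries of $A$ and $B$. It is nonzero somewhere on $L\times L$, and hence almost everywhere.

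Along the line $A+sB$, the difference $\nu_j-\nu_k$ has slope $\beta_j-\beta_k\ne0$. So (N3) fails for only countably many $s$. Finally, for $z\ne0$ the second equation in (2) reads
$$\omega^2\sum_jz_j^2+2\omega\sum_jz_jA_{jj}-2\sum_jz_j\beta_j^2=0,$$
which has at most two solutions $\omega$. Fubini's theorem completes the proof. ∎

*Local models.* We show that the 2-local operators contain a pair satisfying (N1) and (N2). Take

$$B=\sum_ah_aZ_a+\sum_{a<a'}J_{aa'}Z_aZ_{a'}+\sum_at_aX_a.$$

Let $y_s$ be its diagonal entries, indexed by sign strings $s$. Work near $t=0$ and near a point $(h,J)$ where the $y_s$ are distinct. The eigenvalues $\beta_s$ and the real eigenvectors $\psi_s$, normalized by $\langle s|\psi_s\rangle=1$, are analytic there. Their Taylor coefficients in $t$ are rational functions of $(h,J)$.

Let $s^a$ be $s$ with entry $a$ flipped. The coefficient of $t_a^2$ in $\sum_sc_s\beta_s$ is
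$$\sum_{s:\,s_a=1}\frac{c_s-c_{s^a}}{2\big(h_a+\sum_{a'\ne a}J_{aa'}s_{a'}\big)}.$$
For generic $J$, the poles in $h_a$ are distinct. If $\sum_sc_s\beta_s$ vanishes identically, then $c_s=c_{s^a}$ for all $s$ and $a$, so $c$ is constant. No vector in (N1) is constant.

Now let $s\ne s'$ differ on a set $\mathcal D$ of size $\ell$, and fix $a\in\mathcal D$. The coefficient of $\prod_{a'\in\mathcal D}t_{a'}$ in $\langle\psi_s|Z_a|\psi_{s'}\rangle$ is
$$\sum_{u}\sum_{q=0}^{\ell}(u_q)_a\prod_{1\le p\le q}\frac1{y_s-y_{u_p}}\prod_{q\le p<\ell}\frac1{y_{s'}-y_{u_p}},$$
where $u$ runs over the shortest single-flip paths $s=u_0,\dots,u_\ell=s'$.

Multiply this rational function by $y_s-y_{s'}$. Let $(h,J)$ approach a point where $s$ and $s'$ are the only minimizers of $y$. One such point has $J_{a'a''}=-s_{a'}s_{a''}$ within $\mathcal D$, $h_{a'}=-s_{a'}$ outside $\mathcal D$, and all other parameters zero. Only $q=0$ and $q=\ell$ survive, and the limit is
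$$(s'_a-s_a)\sum_u\prod_{0<p<\ell}\frac1{y_s-y_{u_p}}.$$
All summands have the same sign, so the limit is nonzero. Hence $\langle\psi_s|Z_a|\psi_{s'}\rangle$ does not vanish identically.

We have finitely many nonzero analytic functions, and can choose $B$ where none of them vanishes. Then (N1) holds, and a generic linear combination $A$ of the $Z_a$ satisfies (N2). ∎

## S5. Error propagation and learning without control

For nonreal $\zeta$, the function $\operatorname{Tr}(H-\zeta)^{-2}$ is real analytic on $\mathcal F$. Indeed,
$$(H-\zeta)^{-1}=(N+1)^{-1}\big[(H-\zeta)(N+1)^{-1}\big]^{-1}.$$
The first factor is Hilbert–Schmidt, and the operator in brackets is bounded, invertible and affine in the parameters. As $\zeta$ varies, these traces determine the levels with multiplicity.

Among their real and imaginary parts, choose the largest possible number $\ell$ of functions whose differentials are independent at some point. Call the resulting map $\Psi:\mathcal F\to\mathbb R^\ell$.

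*Local estimate.* Near any regular point of $\Psi$, choose coordinates $(\Psi,y)$ ranging over a small box $\mathcal U$. By maximality of $\ell$, all the traces are independent of $y$. Given $H,H'\in\mathcal U$, the model $\tilde H$ with coordinates $(\Psi(H),y(H'))$ is therefore isospectral to $H$.

The min-max principle gives, uniformly on $\mathcal U$,
$$c\alpha-C\le E_\alpha\le C(1+\alpha),\qquad|E_\alpha(H')-E_\alpha(\tilde H)|\le C(1+\alpha)\operatorname{dist}(H',\tilde H).$$
It follows that, for every $K\ge1$,
$$\begin{aligned}\operatorname{dist}(H',\tilde H)&\le C_1|\Psi(H')-\Psi(\tilde H)|\le C_2\sum_\alpha\frac{|E_\alpha(H')-E_\alpha(\tilde H)|}{(1+\alpha)^3}\\&\le C_3\max_{\alpha\le K}|E_\alpha(H')-E_\alpha(H)|+\frac{C_3}K\operatorname{dist}(H',\tilde H).\end{aligned}$$
Taking $K\ge2C_3$ gives
$$\operatorname{dist}(H',\tilde H)\le2C_3\max_{\alpha\le K}|E_\alpha(H')-E_\alpha(H)|.\tag{S3}$$

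*Proof of Theorem 2(2).* By analyticity, almost every point is regular for $\Psi$, so preimages of null sets are null. By Sard's theorem, $\Psi(H)$ is then a regular value for almost every $H\in\mathcal G$. Fix such an $H$.

If the claim fails, there are $H_K\in\mathcal K$ with
$$\operatorname{dist}(H_K,[H])>K\max_{\alpha\le K}|E_\alpha(H_K)-E_\alpha(H)|.$$
The left side is bounded, so a subsequence converges to a model $H_\infty$ isospectral to $H$. Since $\Psi(H_\infty)=\Psi(H)$, this is a regular point. Apply Eq. (S3) to $H_\infty$ and $H_K$. The resulting $\tilde H$ lies in $[H]$ by part 1, which gives a contradiction for large $K$. ∎

*Proof of Theorem 2(3).* We use robust phase estimation [17] in the following form. Suppose $\Delta$ lies in a known bounded interval. Suppose that, at cost $t$, one can sample bits whose means are within $1/10$ of $(1+\cos\Delta t)/2$ and of $(1+\sin\Delta t)/2$. Then $\Delta$ can be estimated with root-mean-square error $\epsilon$ from $\mathcal O(\log^2\epsilon^{-1})$ samples, at total cost $\mathcal O(\epsilon^{-1})$.

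At almost every point of $\mathcal F$, the multiplicity of each level is locally constant. To see this, note that the levels below a spectral gap are locally the roots of a polynomial with analytic coefficients. Its number of distinct roots is maximal outside a null set, and at such points no multiple root can split.

Take a regular point $H_*\in\mathcal G$ with this property, and take $\mathcal U\subset\mathcal G$ and $K$ as in Eq. (S3). Let $\psi_0,\dots,\psi_K$ be orthonormal eigenvectors of $H_*$. For $H$ in a sufficiently small compact neighborhood $\mathcal U_0$, each $\psi_\alpha$ is as close as we wish to an eigenvector of $H$ with eigenvalue $E_\alpha(H)$.

For each nonzero gap $\Delta=E_\alpha-E_0$, prepare $(\psi_0+\psi_\alpha)/\sqrt2$ and evolve under $H$ for time $t$. Then test for $(\psi_0+\psi_\alpha)/\sqrt2$ or for $(\psi_0-i\psi_\alpha)/\sqrt2$. The success probabilities have the required form, with error below $1/10$ uniformly in $t$. Small preparation and measurement errors can be included in this allowance. We thus estimate all $K$ gaps at the stated cost.

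Output a model $H'\in\mathcal U_0$ that minimizes the largest discrepancy from the estimates. Its gaps differ from the true gaps by at most twice the largest estimation error. If $\mathcal U_0$ is small enough, adding the constant $E_0(H)-E_0(H')$ keeps $H'$ inside $\mathcal U$. Equation (S3) and part 1 then bound its distance from $[H]$ by a constant times the estimation error. ∎
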